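# Accuracy of spectral modularity maximization in scale-free networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral modularity maximization divides a network according to the signs of the principal eigenvector of the modularity matrix. It has been predicted to detect arbitrarily weak communities in scale-free networks with degree exponent $2<\gamma<5/2$. We determine what it recovers in a model with two equal groups, fixed mixing and independent Poisson edges, whose range of expected degrees grows as a power of the number $n$ of nodes and stays within the structural cutoff. The predicted eigenvalue is correct, and so is the predicted eigenvector in Euclidean norm. Nevertheless, at bounded average degree the method puts all but $o(n)$ of the non-isolated nodes on the same side. At the structural cutoff, almost complete recovery sets in only at average degree $n^{1-2/\gamma}$. In between, the overlap with the true groups is a step function of the exponent of the average degree. We locate the steps, compute their heights exactly, and prove that on each step no other thresholding of the eigenvector does better.

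---

Dividing a network into communities is most often done by maximizing modularity. The exact problem is hard, and a standard substitute is to split the nodes by the signs of the principal eigenvector of the modularity matrix [1]. The reach of this method is usually assessed by asking when an eigenvalue associated with the communities leaves the rest of the spectrum [2].

Radicchi [3] carried out this comparison for a two-group version of the LFR benchmark [4]. He proposed that the eigenvector is proportional to the difference between internal and external degrees, and compared the resulting eigenvalue with the estimates of Ref. [5]. He concluded that for $\gamma<5/2$ the detectability threshold vanishes in large networks of fixed average degree. Detectability there means that the components have one sign in one group and the opposite sign in the other.

Later work has described the spectrum of heterogeneous block models in more detail [6,7]. The familiar failure of spectral methods occurs when eigenvectors localized on hubs displace the informative one [8,9], which does not happen in the regime studied here. For $\gamma<5/2$, the principal adjacency eigenvector has been observed to follow the degrees on average and to concentrate on a mesoscopic core [10].

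Individual components have been studied mainly through bounds showing that they are close to their mean-field values [11,12]. The closest work to ours is that of Ke and Wang [12]. Their variance calculation indicates that hubs inflate the noise on nodes of low degree, and they remove the effect by normalizing the matrix. In our model their noise level reaches order one at the edge of the first step described below. We know of no earlier result on the signs beyond that point.

Here we solve this problem, apart from the boundaries between the regimes. Proofs are in the Supplemental Material.

We take two groups of $N$ nodes, with labels $x_i=\pm1$, and write $n=2N$. We fix $\alpha=\gamma-2\in(0,1)$. In each group the nodes carry the weights
$$s=\min\{K,(N/k)^{1/(1+\alpha)}\},\qquad k=1,\dots,N,$$
a power law with exponent $\gamma$ and cutoff $K$. Let $S_r=\sum_i s_i^r$ and $S=S_1$. The entries $A_{ij}=A_{ji}$, $i\le j$, are independent Poisson variables, as in Ref. [13], with means
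$$p_{ij}=c\,s_is_j(1+\epsilon x_ix_j)/S. \tag{1}$$
Here $c=c_{in}+c_{out}\geq1$, and $\epsilon=(c_{in}-c_{out})/c\in(0,1)$ is fixed. Node $i$ has expected internal degree $c_{in}s_i$ and expected external degree $c_{out}s_i$. This is the benchmark of Ref. [3] with degrees prescribed on average. Its average degree is of order $c$.

We assume throughout that
$$c=n^{a+o(1)},\quad K=n^{b+o(1)},\quad b>0,\quad cK^2=O(n),\quad a>(2\alpha-1)b. \tag{2}$$
The condition $cK^2=O(n)$ is the structural cutoff, also imposed in the simulations of Ref. [3]. The last condition says that the community eigenvalue exceeds the hub scale $\sqrt{cK}$ by a power of $n$. It holds automatically for $\gamma<5/2$.

Let $d=A\mathbf 1$, $2m=\sum_id_i$ and $Q=A-|d\rangle\langle d|/2m$. In this model the eigenvector proposed in Ref. [3] is $u_i=s_ix_i$. Let $(\lambda,v)$ be the principal eigenpair of $Q$, normalized by $\|v\|=\|u\|$ and $\langle u|v\rangle\ge0$. Standard perturbation theory confirms the proposal: in probability,
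$$\frac{\lambda}{\lambda_0}\to1,\qquad \frac{\|v-u\|}{\|u\|}\to0,\qquad\text{where }\lambda_0=(c_{in}-c_{out})\frac{S_2}{S}. \tag{3}$$
We have $\lambda_0=n^{\Lambda+o(1)}$, with $\Lambda=a+(1-\alpha)b$.

The norm in Eq. (3) is carried by the hubs, so it says little about the other nodes. To reach them, set $t=\langle d|v\rangle/2m$ and iterate $\lambda v=Av-td$. For every $r\ge1$,
$$v_i=\lambda^{-r}(A^rv)_i-t\sum_{k=1}^r\lambda^{-k}(A^k\mathbf 1)_i. \tag{4}$$

Consider a node of weight $s_i=n^{h+o(1)}$, with $0\le h<b$. As is known from the study of distances in scale-free graphs [14], the largest weight at distance $k$ from it grows doubly exponentially. Its scale is $T_k=n^{\theta_k+o(1)}$, where
$$T_0=s_i,\quad T_{k+1}=(cT_k)^{1/\alpha},\qquad \theta_0=h,\quad\theta_{k+1}=(a+\theta_k)/\alpha. \tag{5}$$
If $a+h>0$, define $\ell$ by $\theta_\ell<b\le\theta_{\ell+1}$. This is the distance to the nearest nodes that have many hubs as neighbors.

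We show that $v\approx u$ on those nodes, so that the first term of Eq. (4), with $r=\ell$, has size $T_\ell/\lambda^\ell$. It is dominated by a few nodes, which need not belong to the group of $i$. The second term comes from the null model, and its sign is the same for all nodes. The ratio of the first term to the second is $n^{g+o(1)}$, where
$$g=\theta_\ell-\ell\Lambda-h-\alpha b+(1+a)/2. \tag{6}$$
Finally, define
$$\phi_0=\frac\pi2,\qquad\phi_{k+1}=\arctan\big(\epsilon\tan(\alpha\phi_k)\big),\qquad\rho_k=\frac{2\phi_k}{\pi\alpha^k}. \tag{7}$$
For $0<\psi<\pi/2$ we have $\epsilon\psi\le\arctan(\epsilon\tan\psi)<\min\{\psi,\epsilon\tan\psi\}$. Hence $1=\rho_0>\rho_1>\cdots$, and $\rho_k$ is of order $\epsilon^k$.

**Theorem 1 (single nodes).** *Assume Eqs. (1) and (2), and let $s_i=n^{h+o(1)}$ with $0\le h<b$.*

*(a) If $a+h>0$, $g>0$ and $b<\theta_{\ell+1}$, then $\mathbb P(\operatorname{sgn}v_i=x_i)\to(1+\rho_\ell)/2$.*

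*(b) If $a+h>0$ and $g<0$, or if $a=h=0$, then with probability tending to one either $i$ is isolated or $\operatorname{sgn}v_i=-\operatorname{sgn}t$.*

The overlap of a division $\sigma$ is $\langle x|\sigma\rangle/n$, and its modularity is $q(\sigma)=\langle\sigma|Q|\sigma\rangle/4m$. Isolated nodes have $v_i=0$, and we set $\operatorname{sgn}0=0$.

**Theorem 2 (whole network).** *Assume Eqs. (1) and (2), compute $\ell$ and $g$ with $h=0$, and let $\sigma=\operatorname{sgn}v$. The following hold in probability.*

*In case (a), the overlap tends to $\rho_\ell$ and the modularity tends to $\epsilon\rho_\ell^2/2$.*

*In case (b), all but $o(n)$ of the non-isolated nodes receive the same sign, and both quantities tend to zero.*

*If $c\to\infty$, then in both cases the limiting overlap cannot be increased by cutting the values $v_i$ at any fixed number of thresholds. This remains true if the thresholds, and the labels given to the resulting intervals, are chosen with knowledge of $x$.*

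We now apply these results to several cases.

*Bounded average degree.* Let $\gamma<5/2$ and $c=n^{o(1)}$. Case (b) of Theorem 2 applies for every $\epsilon\in(0,1)$ and every cutoff allowed by Eq. (2). The spectral division is therefore asymptotically trivial, even when 99% of the edges are internal. Part of the network is still classified. For bounded $c$ and $K\asymp\sqrt n$, Theorem 1 gives the following for a node of weight $K^\eta$.

| Weight exponent | Limit of $\mathbb E[x_i\operatorname{sgn}v_i]$ |
|---|---|
| $\alpha<\eta<1$ | $1$ |
| $\alpha^2<\eta<\alpha$ | $\rho_1$ |
| $\alpha^2/(1+\alpha)<\eta<\alpha^2$ | $\rho_2$ |
| $0<\eta<\alpha^2/(1+\alpha)$ | $0$ |

To obtain the table, note that when $cK^2\asymp n$, Eq. (6) becomes $g=\theta_\ell-h-(\ell-1)\Lambda$. This is positive for $\ell\le1$, and negative for $\ell\ge3$ because $2\Lambda>b$. For $\ell=2$ it is positive exactly when $\theta_2-h>\Lambda$. That inequality also forces $\theta_3>\Lambda/\alpha>b$.

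*Growing average degree.* Let $\gamma<5/2$ and $cK^2\asymp n$. The same computation with $h=0$ gives three transitions, at
$$a_0=\frac{\alpha}{2+\alpha}=1-\frac2\gamma,\qquad a_1=\frac{\alpha^2}{2+2\alpha+\alpha^2},\qquad a_2=\frac{\alpha^2(1-\alpha)}{(1+\alpha)(2-\alpha^2)}. \tag{8}$$

| Degree exponent | Limiting overlap | Value for $\gamma=2.4$, $\epsilon=1/2$ |
|---|---|---|
| $a_0<a<1$ | $1$ | $1$ |
| $a_1<a<a_0$ | $\rho_1=\frac{2}{\pi\alpha}\arctan(\epsilon\tan\frac{\pi\alpha}2)$ | $0.55$ |
| $a_2<a<a_1$ | $\rho_2$ | $0.28$ |
| $0\le a<a_2$ | $0$ | $0$ |

With equal weights, the proof of Eq. (3) already gives overlap one for $c\gg\log^2n$. Heterogeneity thus raises the degree that the method needs from a power of $\log n$ to a power of $n$. The top step is the region $c\gg K^{\alpha}$. The simulations of Ref. [3] with $\gamma=2.2$ have $c=64$ and $K^\alpha<7$, so we would not expect them to show the lower steps.

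*Adjacency matrix.* One may remove the null-model term by using the eigenvector of the second largest eigenvalue of $A$. For this vector, the conclusions of case (a) in both theorems hold whatever the value of $g$. For $\gamma<5/2$ the staircase then has infinitely many steps, and the overlap still tends to zero as $a\downarrow0$.

*Exact maximization.* A standard union bound, of the kind used in Ref. [15], shows that with probability tending to one
$$\Big|q(\sigma)-\frac\epsilon2\frac{\langle u|\sigma\rangle^2}{S^2}\Big|\le\frac{C}{\sqrt c}\qquad\text{for all }\sigma\in\{-1,0,1\}^n, \tag{9}$$
where $C$ does not depend on $c$. Since $s_i\ge1$, the bipartition of maximum modularity misclassifies only a fraction $O(c^{-1/2})$ of the nodes. For $\gamma<5/2$ and large fixed $c$, exact maximization is therefore nearly perfect, while its spectral relaxation has vanishing overlap.

In summary, an isolated eigenvalue with an asymptotically exact eigenvector does not make the communities of a scale-free network recoverable from the signs. For $\gamma<5/2$ and a polynomial cutoff, the average degree must grow as a power of $n$, and the accuracy is then given by Eq. (7). Our proofs cover two equal groups with independent edges. They do not cover the transition points themselves, or ensembles in which the degrees are fixed exactly.

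## Supplemental Material

We write whp for "with probability tending to one", and $O_P$, $o_P$ for orders in probability. We often use Markov's inequality in the following form: a nonnegative variable whose conditional mean is $O_P(y)$, or $o_P(y)$, is itself of that order.

The weights satisfy $S\asymp n$ and, for $r\ge2$ and $y>0$,
$$S_r\asymp nK^{r-1-\alpha},\qquad\sum_{s_j\le y}s_j^r\le Cny^{r-1-\alpha},\qquad\sum_{s_j>y}s_j\le Cny^{-\alpha}. \tag{S1}$$
The last sum is asymptotic to $Sy^{-\alpha}$ when $1\le y=o(K)$. By Eq. (2), for some $\delta>0$ and large $n$,
$$\lambda_0\asymp cK^{1-\alpha},\qquad\max\{\sqrt{cK},K^\alpha\}\le n^{-\delta}\lambda_0,\qquad p_{ij}\le C,\qquad K^{1+\alpha}=o(n). \tag{S2}$$
We write
$$A=X+\frac cS\big(|s\rangle\langle s|+\epsilon|u\rangle\langle u|\big),\qquad\mathbb EX=0.$$
Since $\langle s|u\rangle=\langle\mathbf 1|u\rangle=0$, we have $d=cs+X\mathbf 1$. For every deterministic vector $f$,
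$$\mathbb E\|Xf\|^2=c\sum_js_jf_j^2,\qquad\mathbb E\langle\mathbf 1|X|f\rangle^2\le2c\sum_js_jf_j^2. \tag{S3}$$

### Principal eigenpair of the modularity matrix

We use the matrix Bernstein inequality [16, Theorem 1.6]. For independent centered $n\times n$ matrices $M_k$ of norm at most one,
$$\mathbb P\Big(\big\|\sum M_k\big\|\ge y\Big)\le2n\exp\Big(-\frac{y^2}{2V+2y/3}\Big),$$
where $V$ is the larger of $\|\sum\mathbb EM_kM_k^T\|$ and $\|\sum\mathbb EM_k^TM_k\|$. It extends to Poisson entries by binomial approximation.

Let $\Pi$ be the projection on a set $J$ of nodes. For $\Pi X$ the two variance matrices are diagonal, with entries $cs_i1_{i\in J}$ and $\sum_{j\in J}p_{ij}$. Hence whp
$$\|\Pi X\|^2\le C(\log n)^2\Big(c\max_{j\in J}s_j+\frac{cK}n\sum_{j\in J}s_j\Big). \tag{S4}$$
In particular, $\|X\|\le n^{-\delta/2}\lambda_0$ whp.

**Lemma 1.** *Eq. (3) holds, and all the other eigenvalues of $Q$ are $o_P(\lambda_0)$.*

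*Proof.* By Eq. (S3), $\|d-cs\|=o_P(c\|s\|)$ and $2m=cS(1+o_P(1))$. Therefore
$$Q-\lambda_0\frac{|u\rangle\langle u|}{S_2}=X+\frac cS|s\rangle\langle s|-\frac{|d\rangle\langle d|}{2m}$$
has norm $o_P(\lambda_0)$. Weyl's inequality gives the eigenvalues. Applying the difference to $v$ shows that the component of $v$ orthogonal to $u$ is $o_P(\|v\|)$. ∎

### Size of the null-model term

Since $\langle s|u\rangle=0$, the coefficient $t$ is produced entirely by fluctuations. We need to know that it is not too small.

**Lemma 2.** *There is a deterministic $\tau\asymp K/\sqrt{cn}$ such that $t/\tau$ converges in law to a standard Gaussian. In particular, $t=O_P(1)$.*

*Proof.* Let $\omega^2=\operatorname{Var}\langle s|X|u\rangle\asymp cS_3^2/n\asymp cnK^{4-2\alpha}$. We first show that, for fixed $k\ge1$,
$$\mathbb E\langle s|X^k|u\rangle^2\le C_k\omega^2(cK)^{k-1},\qquad K^{2-2\alpha}\,\mathbb E\langle\mathbf 1|X^k|u\rangle^2\le C_k\omega^2(cK)^{k-1}K^{-\alpha}. \tag{S5}$$

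Exchanging the two groups preserves the law of $X$, fixes $s$ and $\mathbf 1$, and reverses $u$. Both variables therefore have mean zero.

Expand their variances over pairs of walks of length $k$. A pair contributes only if the walks share an edge and every edge is used at least twice in total. The union of the walks is then connected and has at most $k$ distinct edges, loops included. Since $p_{ij}\le C$, the covariance is at most a constant times the product of the $p_{ij}$ over a spanning tree of the union. Let this tree have $e\le k$ edges.

The endpoints of the walks carry $w$ factors $s$ or $u$, where $w=4$ for the first variable and $w=2$ for the second. For a vertex $y$, let $r_y\geq1$ be its degree in the tree plus the number of these factors at $y$. Then $\sum_yr_y=2e+w$. By Eq. (S1), each of the finitely many shapes contributes at most
$$C(c/n)^e\prod_yS_{r_y}\le Cn(cK)^eK^{w-1-\alpha\nu},$$
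where $\nu\ge1$ counts the vertices with $r_y\ge2$.

Now $\omega^2(cK)^{k-1}\asymp n(cK)^kK^{3-2\alpha}$. This proves the claim for $w=2$. It also proves it for $w=4$ and $e<k$, because $cK\ge K^\alpha$. If $w=4$ and $e=k$, the union is a tree and each edge is used exactly twice. The first walk then crosses a shared edge exactly once, so its endpoints are distinct and $\nu\ge2$. This proves Eq. (S5).

Put $z=v-t\mathbf 1$ and $G=(1-X/\lambda)^{-1}$, and write $G_{ff'}=\langle f|G|f'\rangle$. The eigenvalue equation reads $Az=\lambda z+\lambda t\mathbf 1$, so
$$z=G(\kappa u+\beta s-t\mathbf 1),\qquad\kappa=\frac{\epsilon c\langle u|v\rangle}{S\lambda}=1+o_P(1),\qquad\beta=\frac{c\langle s|z\rangle}{S\lambda}.$$
Taking products with $\mathbf 1$ and $s$, and using $\langle\mathbf 1|v\rangle=0$, gives
$$\beta G_{1s}=t(G_{11}-n)-\kappa G_{1u},\qquad tG_{1s}=\kappa G_{su}+\beta(G_{ss}-S\lambda/c).$$
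From $G=1+X/\lambda+XGX/\lambda^2$ and Eqs. (S2) and (S3),
$$G_{1s}=S(1+o_P(1)),\qquad G_{11}-n=o_P(nK^{\alpha-1}),\qquad G_{ss}-S\lambda/c=O_P(nK^{1-\alpha}).$$
Eliminating $\beta$, we obtain
$$tS(1+o_P(1))=\kappa G_{su}+O_P\big(K^{1-\alpha}|G_{1u}|\big).$$

Expand $G$ in powers of $X/\lambda$. Since $\|X\|/\lambda$ is polynomially small, the series can be cut at a fixed order with an error smaller than any prescribed power of $n$. The terms of order zero vanish. By Eq. (S5),
$$tS(1+o_P(1))=\lambda_0^{-1}\big(\langle s|X|u\rangle+o_P(\omega)\big).$$
The variable $\langle s|X|u\rangle$ is a centered compound Poisson variable with jumps at most $2K^2=o(\omega)$. After division by $\omega$, its cumulants of order above two tend to zero. The lemma follows with $\tau=\omega/(\lambda_0S)$. ∎

### Eigenvector on the nodes of intermediate degree

**Lemma 3.** *Let $1\le T\le K$, and suppose that $cT\ge n^{\delta'}K^\alpha$ for some $\delta'>0$. Then*
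$$\sum_{s_j\le T}s_j|v_j-u_j|=o_P(nT^{1-\alpha}).$$

*Proof.* Let $R=T/\log n$ and $f_j=s_j1_{s_j\le R}$. By Eqs. (S1)–(S3), $\|Af\|=O_P(cR^{1-\alpha}\|s\|)$ and $\langle f|d\rangle=O_P(cnR^{1-\alpha})$. The entrywise inequality $\lambda|v|\le A|v|+|t|d$ gives
$$\sum_jf_j|v_j|\le\lambda^{-1}\big(\|Af\|\|v\|+|t|\langle f|d\rangle\big)=O_P(nR^{1-\alpha}).$$
The same bound holds for $u$, so the nodes with $s_j\le R$ are negligible.

On $J=\{j:R<s_j\le T\}$ we use
$$v-u=(\kappa-1)u+\frac{c\langle s|v\rangle}{S\lambda}s-\frac t\lambda d+\frac1\lambda Xv.$$
The coefficients of $u$ and $s$ are $o_P(1)$ by Lemma 1, and $ct/\lambda=o_P(1)$ by Lemma 2. The first three terms thus contribute $o_P(nT^{1-\alpha})$.

The last term contributes at most $\lambda^{-1}\|\Pi s\|\|\Pi X\|\|v\|$. By Eq. (S4), $\|\Pi X\|^2\le C(\log n)^3(cT+cKT^{-\alpha})$ whp. The squared ratio of this contribution to $nT^{1-\alpha}$ is therefore whp at most
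$$C(\log n)^3\Big(\frac{T^\alpha}{\lambda_0}+\frac{K^\alpha}{cT}\Big),$$
which tends to zero. ∎

### Neighborhood of a node

Fix a node $i$. Let $D_k$ be the set of nodes at distance $k$ from it, and let $B_k=D_0\cup\dots\cup D_k$. The matrix $H_k$ keeps the entries of $A$ that have at least one index in $B_{k-1}$, with $H_0=0$. We write $|H_k|$ for the sum of its entries, and set
$$W_k^\pm=T_k^{-1}\sum_{j\in D_k,\ x_j=\pm x_i}s_j.$$

**Lemma 4.** *Fix $r\ge1$ with $T_r=o(K)$. Whp, $H_r$ is the adjacency matrix of a tree. For $1\le k\le r$, we have $W_k^\pm=O_P(1)$ and $|H_k|=O_P(cT_{k-1})=O_P(T_k^\alpha)$.*

*If also $cs_i\to\infty$, then $Y_i=W_r^+-W_r^-$ converges in law to a variable $Y$ with $\mathbb E\operatorname{sgn}Y=\rho_r$. This variable has a density $F$ with $F(y)\ge F(-y)$ for $y>0$. For two distinct nodes of bounded weight, the joint limit is a pair of independent copies of $Y$.*

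*Proof.* We use induction on $k$. The matrix $H_{k-1}$ determines $D_0,\dots,D_{k-1}$, and given $H_{k-1}$ the unexplored entries keep their original law. The expected number of edges inside $D_{k-1}$ is $O_P(cT_{k-1}^2/n)=o_P(1)$.

The numbers $Z_j$ of edges from $D_{k-1}$ to the nodes $j\notin B_{k-1}$ are independent Poisson variables. For $x_j=\pm x_i$, the mean is
$$\mu_j=\frac{T_k^\alpha s_j}S\big[(1+\epsilon)W_{k-1}^\pm+(1-\epsilon)W_{k-1}^\mp\big]. \tag{S6}$$
Thus $\sum_j\mu_j=O_P(T_k^\alpha)$ and $\sum_{s_j>LT_k}\mu_j\le L^{-\alpha}O_P(1)$, uniformly in $L$. For fixed $L$,
$$\sum_{s_j\le LT_k}\mu_js_j=O_P(T_k),\qquad\sum_{s_j\le LT_k}\mu_j^2=O_P(T_k^{1+\alpha}/n)=o_P(1).$$
Letting $L\to\infty$ after $n\to\infty$ shows that whp all $Z_j\le1$, and gives the stated orders.

Now suppose that $cs_i\to\infty$. For $1\ll T\ll K$ and $\operatorname{Re}y\ge0$, Eq. (S1) and the asymptotic following it give
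$$\frac{T^\alpha}S\sum_js_j\big(1-e^{-ys_j/T}\big)\to\int_0^\infty(1-e^{-yw})\,\alpha w^{-1-\alpha}dw=\Gamma(1-\alpha)y^\alpha.$$
Each group supplies half of this sum. Omitting $B_{k-1}$ removes a total intensity $O_P(cT_{k-1}^2/n)=o_P(1)$. Hence, for $\operatorname{Re}y_\pm\ge0$,
$$\mathbb E\big[e^{-y_+W_k^+-y_-W_k^-}\,\big|\,H_{k-1}\big]=e^{-y'_+W_{k-1}^+-y'_-W_{k-1}^-}+o_P(1),$$
where
$$y'_\pm=\Gamma(1-\alpha)\Big(\frac{1+\epsilon}2y_\pm^\alpha+\frac{1-\epsilon}2y_\mp^\alpha\Big).$$

If $y_\pm=\varrho e^{\mp\mathrm i\phi}$, then $y'_\pm=\Gamma(1-\alpha)\varrho^\alpha(\cos\alpha\phi\mp\mathrm i\epsilon\sin\alpha\phi)$. The angle therefore follows Eq. (7). Start from $y_\pm=\mp\mathrm i\xi$ with $\xi>0$, and use $W_0^+=1$, $W_0^-=0$. We find
$$\mathbb Ee^{\mathrm i\xi Y_i}\to\exp\big(-C_r\xi^{\alpha^r}e^{-\mathrm i\phi_r}\big),\qquad C_r>0.$$
The limit is a stable law of index $\alpha^r$. Fourier inversion gives the classical expression for its mean sign [17],
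$$\mathbb E\operatorname{sgn}Y=\frac2{\pi\alpha^r}\int_0^\infty e^{-w\cos\phi_r}\sin(w\sin\phi_r)\frac{dw}w=\rho_r.$$

Since $0<\phi_r<\pi\alpha^r/2$, the number $e^{-\mathrm i\phi_r}$ is a positive combination of $1$ and $e^{-\mathrm i\pi\alpha^r/2}$. So $Y$ is the sum of a symmetric stable variable and an independent positive one. Symmetric stable densities are unimodal [17], which gives $F(y)\ge F(-y)$.

For two nodes of bounded weight, explore from both at once. The same estimates show that the two trees are whp disjoint. The edges leaving their layers are conditionally independent, so the transform factorizes at every step. ∎

### Components of the principal eigenvector

**Lemma 5.** *Let $a+h>0$ and $\theta_\ell<b<\theta_{\ell+1}$. With $Y_i=W_\ell^+-W_\ell^-$, which equals $1$ if $\ell=0$,*
$$v_i=\frac{T_\ell}{\lambda^\ell}\big(x_iY_i+o_P(1)\big)-\frac{td_i}\lambda\big(1+o_P(1)\big). \tag{S7}$$
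*If $\ell\ge1$ and $b=\theta_{\ell+1}$, the same holds with the first term replaced by $O_P(n^\zeta T_\ell/\lambda^\ell)$, for any $\zeta>0$.*

*Proof.* Use Eq. (4) with $r=\max\{\ell,1\}$. Counting walks gives
$$(A^k\mathbf 1)_i\le d_i\prod_{j=2}^k|H_j|. \tag{S8}$$
For $j\le\ell$ we have $|H_j|=O_P(K^\alpha)=o_P(\lambda)$. This yields the second term of Eq. (S7).

For the first term we adapt the leave-one-out method [11], removing a whole ball. Put $H=H_r$ and $A'=A-H$. Both $|H|$ and the squared Frobenius norm of $H$ are $O_P(cT_{r-1})=O_P(cK)$. This follows from Lemma 4 if $\ell\ge1$, and from $p_{ij}\le C$ if $\ell=0$.

Hence $\|H\|=o_P(\lambda_0)$ and $|H|=o_P(c\|s\|)$, so the proof of Lemma 1 applies to $A'$. Denote its degrees, modularity matrix and eigenpair by $d'$, $Q'$ and $(\lambda',v')$. The vector $v'$ vanishes on $B_{r-1}$.

Given $H_{r-1}$ and $A'$, the edge counts $Z_j$ of the last step still have the means (S6). Therefore
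$$\|Hv'\|_1\le\sum_jZ_j|v'_j|=O_P\big(cT_{r-1}\|s\|^2/n\big)=O_P(\lambda_0T_{r-1}).$$
With $\tilde t=\langle d|v'\rangle/2m$, the vector $(Q-Q')v'$ equals $H(v'-\tilde t\mathbf 1)$ plus a multiple of $d'$. Its entries sum to zero and $d'\ge0$. The second part thus has $\ell^1$ norm at most that of the first, and
$$\|(Q-\lambda')v'\|\le2\|Hv'\|_1+2|H|\Big(|t|+\frac{\|d\|\|v-v'\|}{2m}\Big).$$
Whp, $\lambda'$ is at distance at least $\lambda_0/C$ from every eigenvalue of $Q$ other than $\lambda$, and $\langle v|v'\rangle>0$. So $\|v-v'\|\le C\|(Q-\lambda')v'\|/\lambda_0$. Since $|H|\|d\|/(m\lambda_0)=O_P(K/\|s\|)=o_P(1)$, we conclude that
$$\|v-v'\|=O_P(T_{r-1}). \tag{S9}$$

A walk of length $r$ from $i$ that ends outside $B_{r-1}$ is a shortest path. Hence whp $(A^rv')_i=\sum_jZ_jv'_j$. The $i$th column of $A^r$ equals that of $H_r\cdots H_1$, and $\|H_k\|=O_P(T_k^{\alpha/2})$. Thus
$$(A^rv)_i=\sum_jZ_jv'_j+O_P\Big(T_{r-1}\prod_{k=1}^rT_k^{\alpha/2}\Big). \tag{S10}$$

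Suppose first that $\ell=0$. The error in Eq. (S10) is $O_P(s_i\sqrt{cs_i})=o_P(\lambda_0s_i)$. The conditional mean of $\sum_jZ_j|v'_j-u_j|$ is at most $Ccs_i\|s\|\|v'-u\|/n=o_P(\lambda_0s_i)$. The sum $\sum_jZ_ju_j$ has mean $(\lambda_0-p_{ii})u_i$ and variance at most $Ccs_iK^{2-\alpha}$. This variance is $o(\lambda_0^2s_i^2)$, because $cs_i=T_1^\alpha\gg K^\alpha$. Eq. (S7) follows.

Suppose now that $\ell\ge1$, and write $T=T_\ell$. For $k\le\ell$ and large $n$ we have $T_k^{2\alpha-1}\le c$, by Eq. (2) and $1\le T_k\le K$. Equivalently, $T_k^\alpha\le T_k/T_{k-1}$. The product in Eq. (S10) telescopes, and the squared error is
$$O_P(T_{\ell-1}^2T/s_i)=O_P\big(T^2/(cs_i)\big)=o_P(T^2).$$

Since $cT=T_{\ell+1}^\alpha$ and $\theta_{\ell+1}>b$, Lemma 3 applies at $LT$ for every fixed $L\geq1$. It also holds with $v'$ in place of $v$. Indeed, by Eq. (S9) and Cauchy–Schwarz, the change is $O_P(T\sqrt{nT^{1-\alpha}})=o_P(nT^{1-\alpha})$.

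By Eq. (S6), it follows that $\sum_{s_j\le LT}Z_j|v'_j-u_j|=o_P(T)$. The probability that $Z_j>0$ for some $j$ with $s_j>LT$ vanishes as $L\to\infty$. Finally, $\sum_jZ_ju_j=x_iTY_i$ whp. This proves Eq. (S7).

If $b=\theta_{\ell+1}$, apply Lemma 3 at $n^\zeta T$ for small $\zeta$. The same steps give $\sum_jZ_j|v'_j|=O_P(n^\zeta T)$. ∎

*Proof of Theorem 1.* Let $a+h>0$, so that $d_i/(cs_i)\to1$ in probability. The limit laws of $Y_i$ and $t/\tau$ have no atom at zero. The two terms of Eq. (S7) therefore have sizes $T_\ell/\lambda_0^\ell$ and $\tau cs_i/\lambda_0$, whose ratio is $n^{g+o(1)}$.

If $g>0$, then $\operatorname{sgn}v_i=x_i\operatorname{sgn}Y_i$ whp, which gives (a). If $g<0$, then $\ell\ge1$ because $b\le1/2$. The second term dominates, also when $b=\theta_{\ell+1}$, which gives (b).

Now let $a=h=0$. Then $T_k=n^{o(1)}$ for every fixed $k$. By Lemma 4 and Eq. (S8), $(A^k\mathbf 1)_i\le d_in^{o(1)}$ whp. We also have $\max_j|v_j|\le n$ and, by Lemma 2, $|t|\ge1/n$ whp. Choosing $r$ with $(r-1)\Lambda>2$ in Eq. (4), we obtain
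$$v_i=-\lambda^{-1}td_i\big(1+o_P(1)\big). \tag{S11}$$
This completes the proof, and shows that Eq. (S11) holds throughout case (b). ∎

### Overlap and modularity of the division

*Proof of Eq. (9).* For $\sigma,\sigma'\in\{-1,0,1\}^n$, the variable $\langle\sigma|X|\sigma'\rangle$ is a centered compound Poisson variable with variance at most $2cS$ and jumps at most $2$. By the scalar Bernstein inequality and a union bound, whp all $9^n$ of these variables are at most $Cn\sqrt c$ in absolute value. Taking one or both vectors equal to $\mathbf 1$ controls $\langle d|\sigma\rangle$ and $2m$. Hence
$$\langle\sigma|Q|\sigma\rangle=\epsilon c\langle u|\sigma\rangle^2/S+O(n\sqrt c)$$
uniformly in $\sigma$. Division by $4m$ gives Eq. (9). ∎

*Proof of Theorem 2.* The preceding results hold along every sequence of nodes of bounded weight, and hence uniformly over $s_i\le L$. The remaining nodes account for a fraction $O(L^{-\alpha})$ of the nodes, of the weight and of the expected degree. We let $L\to\infty$ after $n\to\infty$.

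In case (a), let $\bar T$ be the value of $T_\ell$ for $T_0=1$, so that $T_\ell=\bar Ts_i^{1/\alpha^\ell}$. We apply Lemma 5, the pairwise independence in Lemma 4, and Chebyshev's inequality. They show that the empirical law of $(x_i,s_i,\lambda^\ell v_i/\bar T)$ converges in probability to the law of
$$\big(x,\ s,\ x\,s^{1/\alpha^\ell}Y\big).$$
Here $x$ is a uniform sign, $\mathbb P(s>y)=y^{-1-\alpha}$ for $y\ge1$, and $x,s,Y$ are independent. Both $\langle x|\sigma\rangle/n$ and $\langle u|\sigma\rangle/S$ therefore tend to $\rho_\ell$, and Eq. (9) gives the modularity.

The variable $s^{1/\alpha^\ell}Y$ has a density $\bar F$ with $\bar F(y)\ge\bar F(-y)$ for $y>0$. Since the limit has no atoms, the empirical distribution functions in the two groups converge uniformly. All rules with a fixed number of thresholds thus have overlap at most
$$\frac12\int|\bar F(y)-\bar F(-y)|\,dy+o_P(1)=\rho_\ell+o_P(1).$$

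In case (b), let $U$ be the set of non-isolated nodes with $\sigma_i\ne-\operatorname{sgn}t$. Theorem 1 gives $\mathbb E|U|=o(n)$. Cauchy–Schwarz, applied to each node with $s_i\le L$, gives $\mathbb E\sum_{i\in U}d_i=o(cn)$. Since $Q\mathbf 1=0$ and isolated nodes have zero rows, $|q(\sigma)|\le C\sum_{i\in U}d_i/m=o_P(1)$.

Up to a sign and an error $o_P(1)$, the overlap is $n^{-1}\sum_ix_i1_{d_i>0}$. This has mean zero. Its variance tends to zero, because the indicators of distinct nodes $i,j$ have covariance between $0$ and $p_{ij}$.

Finally, if $c\to\infty$, Eq. (S11) gives $-\lambda v_i/(ct)=s_i+o_P(1)$. These values have the same atomless limiting empirical law in both groups. Every rule with a fixed number of thresholds then has overlap $o_P(1)$, uniformly over the rule. ∎

### Second eigenpair of the adjacency matrix

The nonzero eigenvalues of $\mathbb EA$ are $\lambda_0/\epsilon$ and $\lambda_0$, with eigenvectors $s$ and $u$. Since $\|X\|=o_P(\lambda_0)$ and $\epsilon<1$, the second eigenpair of $A$ satisfies Eq. (3). Its eigenvalue is whp at distance at least $\lambda_0/C$ from the rest of the spectrum.

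Eq. (4), Lemma 3 and Lemma 5 now hold with $t=0$. In the proof of Eq. (S9), the residual is simply $(A-\lambda')v'=Hv'$. The second term of Eq. (S7) is absent, so the proofs of case (a) apply without any condition on $g$.
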